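# A Trichotomy for Testing Message-Passing Concurrency on Networks of Thread Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checkers and predictive testing tools must decide whether per-thread sequences of sends and receives, with a given reads-from relation, can be interleaved into a legal execution over FIFO channels. Shi, Møldrup, Mathur and Pavlogiannis showed that this problem is NP-complete and identified several tractable cases.

We determine its complexity on every *network*: a directed multigraph whose nodes are pools of threads and whose edges are channels of fixed capacity (zero, finite or unbounded). Each connected network belongs to one of three explicit classes, determined by its cycles, directed cuts and capacities. On the first class the problem is polynomial for any number of threads. On the second it is NP-complete, but polynomial for every fixed pool size. On the third it is NP-complete with three threads per pool. One polynomial-time algorithm handles the whole first class. Unless P = NP, it therefore solves every network that is tractable with unrestricted pools. We also give a dichotomy over all networks for the variant without reads-from, for every fixed pool size of at least four.

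## 1 Introduction

Consistency testing asks whether the local histories of several threads can be combined into one legal execution. For shared memory, its study goes back to Gibbons and Korach [6]. Shi, Møldrup, Mathur and Pavlogiannis [11] extended it to the FIFO channels of languages such as Go. They defined two problems. In VCh, events carry values. In VCh-rf, the input says which send each receive reads from. Both are NP-complete.

They also showed that VCh-rf is polynomial in three situations: when the numbers of threads and channels and the capacities are all bounded; when all channels are synchronous; and when the graph of threads that share a channel is acyclic and each capacity is at most one or unbounded.

These cases leave out a common way of using channels. In a worker pool, many threads use the same buffered channel. The number of threads is then large, and the sharing graph contains a clique. What stays fixed in such a program is the wiring between the pools. This raises the question: *for which wirings can consistency be tested efficiently?* We answer it for all of them.

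### 1.1 Motivating Example

Consider a pool of clients and a pool of servers.

```go
req, rep := make(chan T, k1), make(chan T, k2)
for i := 0; i < w; i++ {
    go client(req, rep)   // sends on req, receives on rep
    go server(req, rep)   // receives on req, sends on rep
}
```

Our results give the following picture for VCh-rf on programs of this shape.

- If $k_1+k_2\le 2$, or if either channel is unbounded, the problem is polynomial in the number of events, whatever $w$ is.
- If $3\le k_1+k_2<\infty$, it is NP-complete, but polynomial for each fixed $w$.
- If `req` is unbounded and the servers have two asynchronous reply channels, say one for results and one for errors, it is NP-complete already for $w=3$.

### 1.2 Consistency on a Network

A *network* $N$ is a finite directed multigraph, with loops allowed. Its edges are channels, each with a capacity $\mathrm{cap}(c)\in\mathbb N\cup\{\infty\}$. A channel of capacity $0$ is *synchronous*, and all others are *asynchronous*.

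An instance *fits* $N$ if its threads can be placed at nodes so that each thread sends only on channels leaving its node and receives only on channels entering it. The threads at a node form its *pool*. We write VCh-rf$(N)$ for the restriction to instances that fit $N$, and VCh-rf$(N,w)$ if every pool also has at most $w$ threads. VCh$(N,w)$ is defined likewise.

Every instance fits a canonical network, obtained by identifying two channel ends whenever some thread uses both. Different components of a network do not interact, so we assume throughout that $N$ is connected. Paths, cycles and connectivity ignore edge directions. A loop is a cycle, and so is a pair of edges between the same two nodes.

Let $N^\circ$ be obtained from $N$ by contracting all synchronous channels and discarding synchronous loops. We use three notions.

- The *rank* $\rho$ is the number of independent cycles of $N^\circ$: its number of edges, minus its number of nodes, plus one.
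- A *directed cut* is a nonempty set consisting of all edges of $N^\circ$ that leave some node set which no edge enters. The *load* $\beta$ is the largest total capacity of a set of edges of $N^\circ$ that contains no directed cut.
- If $\rho=1$, the edges of the unique cycle split into two *sides*, the clockwise and the counterclockwise edges. One side may be empty.

### 1.3 Summary of Results

Table 1 defines the three classes and summarizes the classification.

**Table 1.** The complexity of VCh-rf on a fixed connected network.

| Class | Condition | Unrestricted pools | Fixed pool size $w\ge3$ |
|---|---|---|---|
| tame | $\beta\le2$, or $\rho=1$ and each side has total capacity $0$, $1$, $2$ or $\infty$ | P | P |
| intermediate | neither tame nor wild | NP-complete | P |
| wild | $\rho\ge2$ and $\beta=\infty$ | NP-complete | NP-complete |

Our algorithm for tame networks needs no bound on the threads, channels or capacities, and it is not told the network.

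**Theorem 1.1.** *There is a polynomial-time algorithm that accepts only consistent VCh-rf instances, and accepts every consistent instance that fits a tame network.*

The algorithm rests on a normal form. Every consistent instance can be scheduled so that the buffered messages never occupy a whole directed cut. On a tame network, the instance then splits into pieces, each of which either buffers on a single unbounded channel or buffers at most two messages at a time.

The next two theorems show that every other network is hard.

**Theorem 1.2.** *If $N$ is intermediate, then VCh-rf$(N)$ is NP-complete, and VCh-rf$(N,w)$ is in P for every fixed $w$.*

**Theorem 1.3.** *If $N$ is wild, then VCh-rf$(N,3)$ is NP-complete.*

Thus, unless P = NP, a class of connected networks admits a polynomial algorithm for unrestricted pools exactly when all its members are tame. Under the same assumption, the number three in Theorem 1.3 cannot be lowered in general. One node with two unbounded loops is wild, and its two-thread instances are solvable in quadratic time [11].

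The same tools classify the variant with values.

**Theorem 1.4.** *For every connected network $N$ and fixed $w\ge4$, VCh$(N,w)$ is in P if $\beta<\infty$, and is NP-complete otherwise.*

We do not classify networks whose pools are limited to one or two threads, or whose threads may use only some of their pool's channels. The upper bounds still apply in those settings.

**Outline.** Section 2 fixes notation. Section 3 presents the algorithms and Section 4 the reductions. The lemmas are proved in Appendices A and B.

## 2 Preliminaries

### 2.1 Events and Executions

We use the model of [11]. An instance consists of threads, each a sequence of send and receive events. It has $n$ events and $t$ threads. A sequence of events is *well-formed* if it obeys the following rules.

- On an asynchronous channel $c$, in every prefix, the number of sends minus the number of receives lies between $0$ and $\mathrm{cap}(c)$.
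- On a synchronous channel, events occur in adjacent send–receive pairs whose threads differ.
- On each channel, the $i$-th receive matches the $i$-th send. In VCh-rf this means that they are related by the given reads-from relation. In VCh it means that they carry the same value.

A *concretization* is a well-formed ordering of all events that respects the order of each thread. The instance is *consistent* if it has one. Both problems are in NP. Capacity $\infty$ corresponds to the capacity-unbounded channels of [11], whose capacity is at least their number of sends.

A *message* $m$ is a matched pair of events $s(m)$, $r(m)$. Deleting whole messages from a well-formed sequence leaves it well-formed. We use this fact often.

### 2.2 Schedules and Runs

**Normalization.** We reject a VCh-rf instance if reads-from does not give each receive its own send on the same channel, if a synchronous message has both events in one thread, or if a channel has more unmatched sends than its capacity.

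Otherwise, we give each unmatched send a receive in a fresh thread at the target node. This receive is required to follow all original receives on its channel. Let $\prec$ be the transitive closure of these requirements, the thread orders, and the pairs $(s(m),r(m))$. We reject if $\prec$ is cyclic. A *schedule* is a well-formed ordering of all events that respects $\prec$.

The original instance is consistent iff the normalized one has a schedule. In one direction, append the new receives in FIFO order. In the other, delete them. Deletion respects capacities, because after the first new receive on a channel, only originally unmatched messages can be in it.

**Runs.** A *step* is one of the following:

- a *rendezvous* $s(m)\,r(m)$ on an empty channel, which may be synchronous or asynchronous;
- a *push* $s(m)$ on an asynchronous channel that is not full;
- a *pop* $r(m)$, where $m$ is at the head of its channel.

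A *run* is a sequence of steps that starts with empty channels and respects $\prec$. It is *complete* if it executes every event. A schedule exists iff a complete run does.

The events of a run form an *ideal*, that is, a $\prec$-downward closed set. A message is *open* in an ideal that contains its send but not its receive.

### 2.3 Cuts and Sides

A single edge is a directed cut iff it is a bridge. Hence $\beta=\infty$ iff some unbounded channel lies on a cycle of $N^\circ$.

Suppose $\rho=1$. Two edges from opposite sides form a directed cut, and a directed cut that meets the cycle meets both sides. So the sets containing no directed cut are exactly the subsets of a side.

It follows that $N$ is intermediate exactly in two cases:

- $\rho=1$ and some side has finite total capacity at least $3$;
- $\rho\ge2$ and $3\le\beta<\infty$.

## 3 Algorithms for Checking Consistency

Section 3.1 develops the normal form. Sections 3.2 and 3.3 search for the two kinds of runs that it produces on tame networks. Section 3.4 derives the upper bounds.

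### 3.1 Lazy Runs and Atoms

The idea is to buffer a message only when a cycle of waiting nodes makes this necessary. Fix a linear order on the channels.

**Lemma 3.1.** *If a normalized instance fits $N$ and has a schedule, then it has a complete run with the following properties.*

1. *After every step, the set of nonempty channels contains no directed cut.*
2. *If $\rho=1$, every push is on a side. If that side has an unbounded channel, the push is on its least unbounded channel.*

We call such a run *lazy*. A lazy run has at most $\beta$ open messages after each step, and it uses the bridges of $N^\circ$ only for rendezvous.

**Atoms.** Form the directed graph on events whose edges are $\prec$ and all pairs $(r(m),s(m))$. Following the usual decomposition of message sequence charts [8], we call its strongly connected components *atoms*. We treat each atom as a normalized instance.

**Lemma 3.2.** *Let a normalized instance fit $N$.*

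1. *It has a schedule iff each of its atoms has one.*
2. *Every ideal of an atom, other than the empty set and the whole atom, has an open message.*
3. *If $\rho=1$, a lazy run of an atom pushes on at most one side.*

### 3.2 Buffering on One Unbounded Channel

Let $q$ be an unbounded channel. For every message on another channel, merge its two events into one element. Let $<_q$ be the least transitive relation on the resulting elements that contains the pairs of distinct elements induced by $\prec$ and satisfies
$$s(m)<_q s(m')\iff r(m)<_q r(m')\qquad\text{for all messages } m,m' \text{ on } q.$$
It can be computed in polynomial time. This is the FIFO saturation of [11], with all other channels treated as synchronous.

**Lemma 3.3.** *There is a complete run that pushes only on $q$ iff $<_q$ is irreflexive.*

The proof adapts the greedy linearization of Di Giusto et al. [3] for a single global queue.

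### 3.3 Buffering at Most Two Messages

Call a run *short* if at most two messages are open after every step. We now decide whether an atom has a complete short run. Short runs can reach exponentially many ideals. We show that it suffices to remember one ideal per message.

**Stops.** An atom with one message is executed by a rendezvous. For any larger atom, Lemma 3.2(2) implies that a complete run starts with a push and ends with a pop. We try all choices of a minimal asynchronous send and a maximal receive for these two events, and make them the least and greatest elements of $\prec$.

Call an ideal *proper* if it is neither empty nor the whole atom. Proper ideals are now closed under union and intersection, and each has an open message. A *stop* is an ideal with exactly one open message, which it is said to *hold*. A stop is *reachable* if some short run executes exactly its events.

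**Lemma 3.4.** *The union of two reachable stops that hold the same message is a reachable stop that holds this message.*

**The algorithm.** We keep a set $B(y)$ of events for each message $y$. Initially, the set for the message of the least event contains just that event, and all other sets are empty. We apply the following rules to every nonempty $B(u)$ until nothing changes.

1. If a rendezvous is possible at $B(u)$, add its events to $B(u)$.
2. For each message $v$ that can be pushed at $B(u)$, simulate this push, followed by rendezvous steps for as long as possible. If $v$ can then be popped, add the resulting ideal to $B(u)$. If $u$ can be popped instead, add that resulting ideal to $B(v)$. Both pops are tried.

We accept if some $B(y)$ contains every event except the greatest.

**Lemma 3.5.** *The algorithm runs in polynomial time. It accepts for some choice of the first and last events iff the atom has a complete short run.*

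### 3.4 The Upper Bounds

**Tame networks.** Normalize the instance and compute its atoms. Accept iff every atom has a complete short run or passes the test of Lemma 3.3 for some unbounded channel. By Lemma 3.2(1), every accepted instance is consistent.

Conversely, take a consistent instance on a tame network and a lazy run of one of its atoms. If $\beta\le2$, the run is short. Otherwise $\rho=1$, and the run pushes on at most one side. If this side has capacity at most $2$, the run is again short. If not, the run pushes on a single unbounded channel, by Lemma 3.1(2). This proves Theorem 1.1.

**Intermediate networks with fixed pools.** Consider runs with at most $b$ open messages after each step. A configuration is determined by the positions of the $t$ original threads and the contents of the channels. Indeed, an added receive has occurred iff its send has occurred and its message is not open. Searching these configurations, as in the frontier graph of [11], takes time $n^{O(t+b)}$.

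If $\beta<\infty$, use this search with $b=\beta$. Otherwise $\rho=1$, one side has an unbounded channel, and the other has finite capacity $b$. On each atom, apply both the search and Lemma 3.3. By Lemmas 3.1 and 3.2, one of them succeeds iff the atom has a schedule. This proves the upper bound in Theorem 1.2.

**Values.** Suppose $\beta<\infty$. A concretization of a VCh instance determines a reads-from relation. Take a lazy run for that relation and delete the added receives. The result is a concretization in which, at any time, at most $\beta+1$ of the messages already sent will be received later.

Thread positions determine the occupancy of each channel and the number of receives remaining on it. A search therefore needs to store only these positions and those $\beta+1$ sends, in order. It takes time $n^{O(t+\beta)}$, which proves the upper bound in Theorem 1.4.

## 4 The Hardness of All Other Networks

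Each reduction first builds an *abstract* instance on a few asynchronous channels of $N$, whose threads need not stay at one node. Section 4.1 shows how to turn it into an instance that fits $N$.

### 4.1 Link Gadgets

The *home* of a send is the source of its channel. The home of a receive is the target.

For every two consecutive events of an abstract thread $\tau$, choose a simple path between their homes that avoids the channels of the abstract instance. Between the two events, insert one *batch*
$$s(m_1)\,r(m_1)\cdots s(m_j)\,r(m_j)$$
for each channel $c$ of the path, in path order. Here $j=\mathrm{cap}(c)+1$ if the capacity is finite, and $j=1$ otherwise.

Then split the expanded thread into one thread per node, each keeping the events whose home is that node. We call the result the *placed* instance. It fits $N$, and no pool is larger than the number of abstract threads.

**Lemma 4.1.**

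1. *If the abstract instance is consistent, so is the placed instance.*
2. *In a complete run of the placed instance, two consecutive events of an abstract thread occur in order, provided that every unbounded channel that their path traverses backward is used only for rendezvous.*
3. *Suppose all paths lie in one spanning tree of $N$. For every concretization of the placed instance, there is a linear order on the abstract events that respects the abstract threads and agrees with the concretization at each node.*

### 4.2 Hardness of Wild Networks

**Overview.** We reduce from satisfiability of CNF formulas in which each clause is entirely positive or entirely negative. This problem is NP-complete [4]. We use three abstract threads, an unbounded channel $q$, and a second asynchronous channel $\ell$ of any capacity.

As in [11], a bit is stored in the order of two messages. A *wire* is a pair $(a,b)$ of messages on $q$. It is *high* if $a$ comes first and *low* otherwise. There is one wire per variable, and an accumulator wire that stays high as long as the current clause is unsatisfied. The channel $\ell$ carries the value of a literal past the other wires to the accumulator.

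**Reduction.** Let the variables be $x_1,\dots,x_k$, and list the positive clauses first. The threads proceed in rounds. There is an initial round. Each clause then has one round per literal, followed by a check round. A final round ends the instance.

Each round receives the wires sent in the previous round, $(a_i,b_i)$ for $x_i$ and $(a_*,b_*)$ for the accumulator. It sends fresh wires, written with primes. Put
$$X_i=s(a_i')\,r(a_i),\qquad Y_i=r(b_i)\,s(b_i').$$

Thread $\tau_2$ is idle in the following three kinds of round.

| Round | $\tau_1$ | $\tau_3$ |
|---|---|---|
| initial | $s(b_1')\cdots s(b_k')\;s(a_*')\,s(b_*')$ | $s(a_1')\cdots s(a_k')$ |
| check | $Y_1\cdots Y_k\;r(b_*)\,r(a_*)\,s(a_*')\,s(b_*')$ | $X_1\cdots X_k$ |
| final | $r(b_1)\cdots r(b_k)\;r(a_*)\,r(b_*)$ | $r(a_1)\cdots r(a_k)$ |

In the round for the literal $\neg x_i$, let $(F,G)=(X_i,Y_i)$. In the round for $x_i$, let $(F,G)=(Y_i,X_i)$. With two fresh messages $p,p'$ on $\ell$, the round is
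$$
\begin{aligned}
\tau_1&:\quad Y_1\cdots Y_{i-1}\;Y_{i+1}\cdots Y_k\;\;r(b_*)\,s(b_*'),\\
\tau_2&:\quad G\;\;s(p')\,r(p')\;\;r(a_*),\\
\tau_3&:\quad X_1\cdots X_{i-1}\;\;s(p)\;F\;\;X_{i+1}\cdots X_k\;\;s(a_*')\,r(p).
\end{aligned}
$$

A *FIFO order* is a linear order of the events that respects the threads and in which each channel's messages are sent and received in the same order. It may violate capacities, and it may place a receive before its own send. The next lemma holds even for this weak notion, which lets us ignore the directions of the other channels.

**Lemma 4.2.** *If the formula is satisfiable, the abstract instance has a concretization in which $\ell$ never contains two messages. If the abstract instance has a FIFO order, the formula is satisfiable.*

Now let $N$ be wild. Choose an unbounded channel $q$ on a cycle of $N^\circ$. Since $\rho\ge2$, some channel $\ell$ lies on a cycle of $N^\circ-q$. So $N-\{q,\ell\}$ has a spanning tree, along which we place the instance.

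If the formula is satisfiable, the placed instance is consistent by Lemma 4.1(1). If the placed instance is consistent, Lemma 4.1(3) yields a FIFO order, so the formula is satisfiable. This proves Theorem 1.3.

### 4.3 Hardness of Intermediate Networks

**Overview.** We reduce from the following problem, which is NP-complete because it contains 3-Partition [4]. Given positive integers $z_1,\dots,z_k,d,b$ in unary with $\sum z_i=db$, can the $z_i$ be split into $d$ groups of sum $b$?

Some threads keep messages circulating and act as a clock. The capacity they leave free admits one job at a time. Job $i$ lasts for a time proportional to $z_i$, and no job can be in progress when one time slot ends and the next begins.

**Choosing the channels.** If $\rho=1$, let $E_0$ be a side of finite capacity at least $3$. If $\rho\ge2$, let $E_0$ be an inclusion-minimal set of capacity at least $3$ that contains no directed cut; then $|E_0|\le3$. In both cases the total capacity $\kappa$ of $E_0$ is finite.

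Contract all channels outside $E_0$ to obtain a digraph $H$. It is connected and has no directed cut, so it is strongly connected. If $\rho=1$, it is a directed cycle.

A strongly connected digraph with at most three edges has an Euler circuit, with one exception: two edges from $A$ to $B$ and one from $B$ to $A$. In this *exceptional case*, $\rho\ge2$, and minimality forces all three capacities to be $1$. Outside the exceptional case, let $e_1,\dots,e_h$ be an Euler circuit of $H$, with indices taken modulo $h$.

Each abstract thread below stays at one node of $H$, so we can place it using paths outside $E_0$. All sends will be matched.

**Lemma 4.3.** *If the placed instance is consistent and $\rho\ge2$, then the abstract instance is consistent. If the placed instance is consistent and $H$ has an Euler circuit, then the abstract events have a well-formed ordering such that:*

- **(O1)** *each thread's sends on a channel occur in thread order, and so do its receives on a channel;*
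- **(O2)** *if a send on $e_{i+1}$ is directly followed in its thread by a receive on $e_i$, then the send occurs first.*

**Tokens.** A *token* is a sequence of messages on consecutive channels of the circuit, starting on $e_1$ and ending on $e_h$. Its first send is its *launch*, and its last receive is its *retirement*.

The other events are paired into *hops*. If $m$ on $e_i$ is followed by $m'$ on $e_{i+1}$, they give the $i$-hop $s(m')\,r(m)$. The send comes first, so a hop needs a free slot.

A *crew* consists of $h$ threads. Its thread $i$ performs $i$-hops, and its thread $h$ also performs launches and retirements.

**Laps and visits.** Start by launching $\kappa-2$ *resident* tokens, one at a time. Move them forward so as to fill $e_h,e_{h-1},\dots,e_1$ in this order, leaving one slot free in $e_h$ and one more in $e_1$. If $h=1$, both free slots are in $e_1$.

Now launch a further token, a *guest*. One slot remains free, in $e_h$. Hops of types $h-1,\dots,1,h$ can be performed in this order, after which the free slot is again in $e_h$.

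List the $\kappa-1$ tokens from the head of $e_h$ back to the tail of $e_1$. An $h$-hop moves the first token to the end of the list, and other hops leave the list unchanged. Repeating the above sequence of hops $\kappa-1$ times therefore restores all positions. We call this a *lap*. It contains one $h$-hop of each resident and ends with the $h$-hop of the guest.

A *visit of length $L$* consists of the launch of a guest followed by $L$ laps. The send of the very last hop is omitted, so the guest retires.

**Reduction for a circuit.** Let $\lambda=4k+3$. The guests are *jobs* $J_i$ of length $\lambda z_i$, *markers* $O_i$ and $C_i$ of length $1$, and *walls* $D_1,\dots,D_d$ of length $2$.

Given a solution of the partition problem, load the residents and perform the visits in the order
$$O_1\cdots O_k\;\;[\text{group }1]\;D_1\;\cdots\;[\text{group }d-1]\;D_{d-1}\;[\text{group }d]\;\;C_1\cdots C_k\;D_d .$$
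Finally, move the residents to $e_h$ one at a time, in list order, and retire them.

Crew $i$ performs the events of $J_i$ and the launches of $O_i$ and $C_i$. A *main crew* performs all other events.

The resulting threads and reads-from relation do not depend on the solution. Each group lasts exactly $\lambda b$ laps, and the residents make the same hops in every lap. They can thus be constructed in polynomial time whether or not a solution exists, by giving each group a placeholder guest of length $\lambda b$ when computing the main crew. They form our abstract instance.

**Lemma 4.4.** *If the partition problem has a solution, this instance is consistent. If the instance has a well-formed ordering satisfying (O1) and (O2), the partition problem has a solution.*

**Reduction for the exceptional case.** Let $e_1$ and $f$ go from $A$ to $B$, and let $e_2$ go from $B$ to $A$. Here $s(e_j)$ and $r(e_j)$ denote a send and a receive on $e_j$. Put
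$$\alpha=s(e_1)\,r(e_2),\qquad \gamma=s(e_2)\,r(e_1).$$
Using messages $o_i,c_i,m_i,w_j$ on $f$, define the threads
$$
\begin{aligned}
A_0&:\ s(e_1)\;\alpha^{db+1}\;r(e_2),\\
B_0&:\ \gamma\;\;r(o_1)\cdots r(o_k)\;\;\gamma^b\,r(w_1)\,\gamma^b\cdots r(w_{d-1})\,\gamma^b\;\;r(c_1)\cdots r(c_k)\;\;\gamma,\\
A_i&:\ s(o_i)\,s(m_i)\;\big(s(e_1)\,r(e_2)\big)^{z_i}\,s(e_1)\;s(c_i),\\
B_i&:\ \big(r(e_1)\,s(e_2)\big)^{z_i}\,r(e_1)\;r(m_i),
\end{aligned}
$$
for $1\le i\le k$. One more thread at $A$ sends $w_1,\dots,w_{d-1}$. On $e_1$ and $e_2$, sends and receives are matched in order within each pair $A_i,B_i$, including $i=0$.

**Lemma 4.5.** *This instance is consistent iff the partition problem has a solution.*

Lemma 4.1(1) and Lemmas 4.3–4.5 give the lower bound in Theorem 1.2.

### 4.4 Hardness with Values

Suppose $\beta=\infty$, and let $q$ be an unbounded channel on a cycle of $N^\circ$. We modify the abstract instance of Section 4.2 so that values take over the role of $\ell$.

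Replace every send on $\ell$ by a receive of the value "(" on $q$, and every receive on $\ell$ by a receive of ")" on $q$. A fourth thread sends the required number of copies of "()" on $q$. Place the instance along a spanning tree of $N-q$, and give every other message its own value.

If the formula is satisfiable, take the concretization from Lemma 4.2. Its bracket receives alternate. In order of receipt, insert the send of each bracket directly after the send of the message received just before it on $q$, or at the start if there is none. This gives a concretization, and Lemma 4.1(1) applies.

Conversely, suppose the placed instance is consistent. Distinct values force the intended matching of all messages other than brackets, so Lemma 4.1(3) applies. The brackets are received alternately. Hence a thread that has received "(" receives its ")" before any other bracket is received. Restoring the events of $\ell$ thus gives a FIFO order, and the formula is satisfiable. This completes the proof of Theorem 1.4.

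## 5 Other Related Work

**Message sequence charts.** Di Giusto et al. [3] characterize the charts realizable under peer-to-peer, mailbox and several other communication models. Their model with one global unbounded queue corresponds to the network with one unbounded loop. The decomposition into atoms is due to Hélouët and Le Maigat [8].

**Communication topologies.** La Torre et al. [10] and Heußner et al. [9] classify topologies of sequential processes by the decidability of reachability. They use the fact that, without undirected cycles, a message that is received can be received immediately. Lemma 3.1 extends this fact to arbitrary networks through directed cuts. Buffering only to break a cycle of blocked processes is familiar from the scheduling of Kahn networks [5].

**Graph layout.** The use of unions and intersections of prefixes in Lemma 3.4 is in the spirit of Tamaki's algorithm for directed pathwidth [12]. Packing chains into the gaps of a rigid frame is a standard way to reduce from 3-Partition. Bodlaender and de Fluiter [2] use such a reduction for colored interval completion.

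**Other consistency problems.** Abdulla et al. [1] show that consistency of event-driven traces is NP-complete with a bounded number of handlers. Govind et al. [7] study tractable and hard cases under release-acquire semantics. Both concern models with shared memory.

## 6 Conclusion

We have classified consistency with reads-from on all networks of thread pools. The complexity is determined by the cycles of the network and by the capacity that can be occupied without filling a directed cut. On tame networks, saturation and a fixpoint over one ideal per message together decide consistency for any number of threads. Pools of one or two threads admit further tractable cases, as the acyclic topologies of [11] show, and classifying them remains open.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $\sigma$ be a schedule. We build a run that executes the events of each node in their $\sigma$-order. Such a run respects $\prec$, because every generating pair of $\prec$ lies within one node or is a send and its receive. On each channel, the run sends and receives messages in the same order as $\sigma$.

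For an unfinished node $v$, let $x_v$ be its next event. We take one of the following steps whenever possible.

- If some $x_v$ is a receive on a nonempty channel, its message is at the head. Pop it.
- If $x_u$ and $x_v$ are a send and a receive on the same empty channel, they belong to one message. Perform the rendezvous.
- If some $x_v$ is a send on a synchronous loop, its receive is the following event at $v$. Perform the rendezvous.

**The waiting cycle.** Suppose none of these steps is available. Say that $v$ *waits for* the node at the other end of the channel of $x_v$. That node is unfinished, since the partner of $x_v$ has not been executed.

Following this relation yields a closed walk through distinct nodes. It cannot cross one channel back and forth, because a rendezvous would then be available. So it is an oriented cycle $C$ of $N$. It traverses the channel of $x_v$ forward if $x_v$ is a send and backward if $x_v$ is a receive. Every channel traversed backward is empty.

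We claim that some channel traversed forward is asynchronous and not full. Suppose not, and let $v$ on $C$ wait for $u$. Then $x_u$ precedes $x_v$ in $\sigma$, as the following cases show.

- If $x_v$ is a receive on an empty asynchronous channel, its send is an unexecuted event of $u$ that precedes $x_v$.
- If $x_v$ is a send on a full asynchronous channel, the receive of the head is an unexecuted event of $u$. It precedes $x_v$ because $\sigma$ respects the capacity.
- If $x_v$ is synchronous, then $u\ne v$. The partner of $x_v$ is adjacent to it in $\sigma$ and differs from $x_u$, so $x_u$ precedes both.

These inequalities cannot hold all the way around $C$, which proves the claim.

If $C$ traverses an unbounded channel forward, push on the least such channel. Otherwise, push on any channel given by the claim. Thus the run can always be continued until it is complete.

**The two properties.** A channel $c$ becomes nonempty only through such a push. If a directed cut contains $c$, then $C$ crosses the cut outward at $c$. It must cross back through a channel that it traverses backward, and that channel is empty. This proves (1).

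The asynchronous channels of $C$ form a closed trail in $N^\circ$. If $\rho=1$, this trail is the unique cycle, and its forward channels are exactly one side. This proves (2). ∎

### A.2 Proof of Lemma 3.2

(1) Atoms consist of whole messages, so a schedule restricts to a schedule of each atom. Conversely, concatenate schedules of the atoms in a topological order of the components.

A $\prec$-path between two events of an atom stays in the atom. So the order of an atom is again generated by pairs within a node and by send–receive pairs, and Lemma 3.1 applies to it.

(2) No edge of the defining graph enters an ideal that has no open message. By strong connectivity, such an ideal is empty or is the whole atom.

(3) After every step but the last, some channel is nonempty, by (2). The nonempty channels lie in one side, by Lemma 3.1(1) and Section 2.3. A step changes only one channel, so this side never changes. ∎

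### A.3 Proof of Lemma 3.3

**Run ⇒ irreflexivity.** View each rendezvous on $q$ as a push followed by a pop. The run then orders the elements linearly, and this order satisfies all rules that define $<_q$. It therefore contains $<_q$.

**Irreflexivity ⇒ run.** We repeatedly execute a $<_q$-minimal unexecuted element.

If $q$ is empty, choose any such element. It is not a receive on $q$, since its message would then be in the channel.

If $q$ has head $y$, choose a minimal unexecuted element $x\le_q r(y)$. Suppose $x=r(m)$ for a message $m\ne y$ on $q$. Then $s(m)<_q s(y)$, so $m$ was pushed before $y$ and is still open. This contradicts the choice of $y$.

So $x$ is always a send on $q$, the receive of its head, or a rendezvous on another channel. Each is a legal step. ∎

### A.4 Proof of Lemma 3.4

Let $o(I)$ be the number of open messages of an ideal $I$. This is its number of sends minus its number of receives, so
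$$o(I\cup J)+o(I\cap J)=o(I)+o(J).$$
Every proper ideal has an open message. We obtain:

> (∗) Taking the union or intersection of a proper ideal with a stop does not increase $o$.

In particular, the union of two stops is a stop, and it holds the message of one of them.

A *leg* is the part of a short run between two consecutive stops. A leg from a stop that holds $u$ has one of three forms:

- a single rendezvous;
- a push, some rendezvous, and the pop of the message just pushed;
- a *handover*: the push of a message $v$, some rendezvous, and the pop of $u$.

Let short runs $\sigma$ and $\sigma'$ end in stops $I^*$ and $J^*$ that both hold $y$. We show that $I\cup J$ is reachable for every stop $I$ of $\sigma$ and every stop $J$ of $\sigma'$. The proof is by induction on $|I|+|J|$.

If either stop consists of the least event alone, it is contained in the other. Otherwise, let $I\cup J$ hold $v$. By symmetry, assume that $J$ holds $v$. Let $U$ be the preceding stop of $\sigma'$, let it hold $u$, and let $\pi$ be the leg from $U$ to $J$.

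By induction, $W=I\cup U$ is reachable. Let it hold $x$. We extend a short run from $W$ to $W\cup J=I\cup J$. All intermediate sets below are unions and intersections of ideals, so the extension respects $\prec$.

**Case 1: $x\in\{u,v\}$.** Execute $\pi$ with the events of $W$ removed.

If $x=u$, we start from the same channel contents as $\pi$, and only whole messages are removed. In particular, if $\pi$ is a handover, $W$ contains neither $s(v)$ nor $r(u)$.

If $x=v\ne u$, then $\pi$ is a handover and $W$ contains both $s(v)$ and $r(u)$. What remains are rendezvous on channels other than that of $v$.

In both situations the steps are legal and the run stays short.

**Case 2: $x\notin\{u,v\}$.** Then $I$ holds $x$. Also $u\neq v$, since otherwise $v$ would be open in $W$. So $\pi$ is a handover.

The message $x$ is not open in $W\cup J$, so it is one of the rendezvous of $\pi$. The set $J\setminus W$ consists of $s(v)$, $r(x)$, and some whole rendezvous of $\pi$. No rendezvous of $\pi$ uses the channel of $v$. None of them is $y$, because $\sigma'$ does not receive $y$.

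Let $I=I_0\subset\dots\subset I_j=I^*$ be the ideals through which $\sigma$ continues. Starting from $W$, follow this continuation, but execute only the events in $J\setminus W$. This passes through the ideals
$$W_i=W\cup(I_i\cap J).$$

On the channel of $v$, which starts empty, the only possible event is the push $s(v)$. On all other channels, we start from the same contents as $\sigma$ has at $I$, and we delete whole messages. So all steps are legal. By (∗), $o(W_i)\le o(I_i)\le2$, and $W_j$ is a stop.

A message other than $v$ that is open in $W_j$ would be a rendezvous of $\pi$ and also open in $I^*$. It would thus be $y$, which is impossible. Hence $W_j$ holds $v$.

The remaining events of $J$ are rendezvous on channels other than that of $v$. Executing them in the order of $\pi$ reaches $I\cup J$. ∎

### A.5 Proof of Lemma 3.5

By Lemma 3.4, every nonempty $B(y)$ is a reachable stop that holds $y$. So the rules are well defined. There are at most $n^2$ enlargements, which bounds the running time by a polynomial. If the algorithm accepts, one pop completes a short run.

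Conversely, fix the first and last events of a complete short run. We show by induction along this run that, at the fixpoint, each of its stops that holds a message $v$ is contained in $B(v)$. This is true of the first stop.

Let a leg $\pi$ lead from $U\subseteq B(u)$ to $J$. Every message other than $u$ lies wholly inside or wholly outside $B(u)$. If $\pi$ is a handover to $v$, then $v$ lies outside, since otherwise the proper ideal $B(u)\cup J$ would have no open message. So $\pi$, with the events of $B(u)$ removed, can be executed from $B(u)$.

If only rendezvous remain, Rule 1 gives $J\subseteq B(u)$. Otherwise, what remains is a push, some rendezvous, and a pop. A rendezvous never disables a step of another message. Rule 2 therefore performs all of these rendezvous, possibly along with others, and can then perform the pop. It adds a superset of $J$ to the appropriate set.

The last stop contains every event except the greatest, so the algorithm accepts. ∎

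## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

(1) In a concretization of the abstract instance, insert the batches of each path, as rendezvous, directly before the event they lead to. A simple path contains no loop, so the two threads in each rendezvous differ.

(2) Regard the two events of a rendezvous as simultaneous. Suppose the path crosses a channel $c$ from $v$ to $v'$. We claim that some event of its batch at $v$ occurs no later than some event of its batch at $v'$.

- If $c$ is traversed forward, $s(m_1)$ precedes $r(m_1)$.
- If $c$ is traversed backward and $1\le\mathrm{cap}(c)<\infty$, then $r(m_1)$ precedes $s(m_{\mathrm{cap}(c)+1})$.
- In all remaining cases, $m_1$ is a rendezvous.

At each node of the path, the thread order links one batch to the next. Chaining these inequalities proves (2).

(3) Restrict the concretization to each node, and identify the send and receive of every message on the tree. The orders at the two ends of a tree edge agree on their common elements, by the FIFO rule.

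Two linear orders that agree on their common elements have a common linear extension. Adding the nodes of the tree one leaf at a time therefore gives one linear order that contains all the node orders.

After the identification, any two consecutive elements of an expanded thread lie in a common placed thread. Hence this order respects the abstract threads. ∎

### B.2 Proof of Lemma 4.2

**Satisfiability ⇒ Consistency.** Execute the rounds in order. Within a round, handle the variables in order and the accumulator last.

For a true variable, execute $X_i\,Y_i$. For a false one, execute $Y_i\,X_i$. In the initial and final rounds, put $a$ before $b$ iff the variable is true. All wires of a variable are then high iff it is true.

In a literal round, $F$ precedes $G$ iff the literal is false. For a false literal, execute $s(p)\,F\,G$. For a true literal, execute $G\;s(p')\,r(p')\;s(p)\,F$.

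After all variables have been handled, the threads have the remaining segments
$$Z_1=r(b_*)\,s(b_*'),\qquad Z_2=[\,s(p')\,r(p')\,]\;r(a_*),\qquad Z_3=s(a_*')\,r(p).$$
The bracketed part is present only if the literal is false. Execute the segments as follows.

| Old accumulator | Literal | Order | New accumulator |
|---|---|---|---|
| low | either | $Z_1Z_3Z_2$ | low |
| high | true | $Z_2Z_1Z_3$ | low |
| high | false | $Z_3Z_2Z_1$ | high |

Each clause has a true literal, so the accumulator is low at its check round, as that round requires. The messages on $q$ are received in the order sent, one round later. The channel $\ell$ never contains both $p$ and $p'$.

**FIFO order ⇒ Satisfiability.** If the old wire of $x_i$ is high, then $X_i$ lies entirely before $Y_i$, so the new wire is high. If the new wire is low, then $Y_i$ lies entirely before $X_i$.

Let $j$ be the last round of the positive clauses, or the initial round if there are none. Set $x_i$ to true iff its wire sent in round $j$ is high.

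If $x_i$ is false, all its wires up to round $j$ are low. So $Y_i$ precedes $X_i$ in the rounds of the positive clauses. If $x_i$ is true, all its later wires are high. So $X_i$ precedes $Y_i$ in the rounds of the negative clauses.

Thus $F$ precedes $G$ in the round of every false literal. This gives $s(p)<s(p')$, and hence $r(p)<r(p')$. If the old accumulator is also high, then
$$s(a_*')<r(p)<r(p')<r(a_*)<r(b_*)<s(b_*'),$$
so the new accumulator is high.

The accumulator is high at the start of each clause. If all literals of the clause were false, it would still be high at the check round. There $\tau_1$ receives $b_*$ before $a_*$, a contradiction. ∎

### B.3 Proof of Lemma 4.3

Take a lazy run of the placed instance and restrict it to the abstract events. The result is well-formed.

If $\rho\ge2$, then $\beta<\infty$. Every unbounded channel is therefore a bridge of $N^\circ$ and is used only for rendezvous. By Lemma 4.1(2), all abstract threads are respected. This gives a concretization, which in particular satisfies (O1) and (O2).

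Let $\rho=1$. Property (O1) holds because the events concerned belong to one placed thread.

For (O2), consider the path from the source of $e_{i+1}$ to the target of $e_i$. Its asynchronous channels form a trail in the forest $N^\circ-E_0$. This trail is the arc of the cycle between those two nodes, traversed against the direction of $E_0$. Its channels belong to the other side, so all are traversed forward. Lemma 4.1(2) now gives (O2). ∎

### B.4 Proof of Lemma 4.4

**Partition ⇒ Consistency.** The execution used to define the instance is a concretization.

**Ordering ⇒ Partition.** Fix a well-formed ordering that satisfies (O1) and (O2). Call the send of an $h$-hop a *tick*. Ticks and launches are sends on $e_1$.

Thread $1$ of the main crew receives every message on $e_1$ that does not belong to a job. By (O1) and the FIFO rule, these messages are sent in the order of the construction. By (O1), the launch and the ticks of $J_i$ lie between the launches of $O_i$ and $C_i$.

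Call the interval from the launch of $O_1$ to the single tick of $D_d$ the *window*. It contains all ticks of jobs and walls. Every resident is launched before the window. Every resident retires after it: the tick of $D_d$ precedes the receive of the same hop by (O2), and that receive precedes the retirements by (O1).

The *core* of a job or wall is the interval from its first tick to its last. By (O1) and (O2), it lies between the token's launch and its retirement.

Say that a hop is *in progress* after its send and before its receive. Counting sends and receives, and using (O2), we obtain:

> (†) A token that has been launched and has not retired has $1+j$ open messages, where $j$ is the number of its hops in progress.

*The cores are pairwise disjoint.* Otherwise, a tick of one token lies in the core of another. Directly after this tick, the first token has at least two open messages and the second at least one. The residents have at least $\kappa-2$. The total exceeds $\kappa$.

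*Between consecutive ticks of a job there are exactly $\kappa-2$ ticks of residents.* Delete all messages except those of this job and the residents. Throughout the job's core, these $\kappa-1$ tokens have been launched and have not retired. By (†), at most one of their hops is in progress at a time.

So the hops in the core do not overlap, and between hops each token has one open message. Each hop moves the token at the head of one channel to the tail of the next. As in Section 4.3, the $h$-hops rotate the list of tokens. Every resident therefore ticks once between consecutive ticks of the job.

Job $J_i$ has $\lambda z_i-1$ ticks, so its core contains $(\lambda z_i-2)(\kappa-2)$ ticks of residents.

The ticks of the walls divide the window into $d$ intervals, and the core of each job lies in one of them. In the construction, each interval spans $\lambda b$ laps of jobs, at most $2k$ laps of markers, and at most two laps of walls. It therefore contains at most $(\lambda b+2k+2)(\kappa-2)$ ticks of residents.

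If $S$ is the set of jobs whose cores lie in one interval, then
$$\sum_{i\in S}(\lambda z_i-2)\le\lambda b+2k+2,\qquad\text{so}\qquad \lambda\sum_{i\in S}z_i\le\lambda b+4k+2<\lambda(b+1).$$
Each of the $d$ groups has sum at most $b$. Since the total is $db$, each has sum exactly $b$. ∎

### B.5 Proof of Lemma 4.5

The threads $A_0$ and $B_0$ move one token around the circuit $e_1,e_2$.

**Partition ⇒ Consistency.** Launch the token and perform $\gamma$, which puts it in $e_2$. Exchange all $o_i$ by rendezvous.

Execute the groups in order, with a rendezvous of $w_j$ between groups $j$ and $j+1$. To execute item $i$, push $m_i$ and repeat the following $z_i$ times:

1. a rendezvous of $A_i$ and $B_i$ on $e_1$;
2. the hop $\alpha$ of the token;
3. a rendezvous of $B_i$ and $A_i$ on $e_2$;
4. the hop $\gamma$ of the token.

Then perform the last rendezvous of $A_i$ and $B_i$ on $e_1$, and pop $m_i$.

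After all groups, exchange the $c_i$ by rendezvous, perform $\alpha$ and $\gamma$, and retire the token.

**Consistency ⇒ Partition.** The first receive of $B_0$ follows the launch of the token, and its last send precedes the retirement. By the count in (†), the token has an open message on $e_1$ or $e_2$ at all times from $r(o_1)$ to $r(c_k)$.

The channel $f$ has capacity $1$, and $m_i$ is sent after $o_i$ and before $c_i$. Hence the intervals $[s(m_i),r(m_i)]$ are pairwise disjoint, lie between $r(o_1)$ and $r(c_k)$, and contain no $r(w_j)$.

Within the $i$-th interval, $A_i$ and $B_i$ exchange messages on $e_1,e_2,e_1,\dots,e_2,e_1$ in this order, with $z_i$ of them on $e_2$. While one of their messages occupies $e_2$, the token has no message there. While their next message occupies $e_1$, the token must have a message on $e_2$. So $B_0$ sends in between.

The $i$-th interval thus contains at least $z_i$ sends of $B_0$. Between $r(o_1)$ and $r(c_k)$, the events $r(w_j)$ divide the sends of $B_0$ into $d$ blocks of size $b$. Grouping the items by block gives $d$ groups of sum at most $b$, and hence of sum exactly $b$. ∎
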